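\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\T}{^{\sf T}}
\newcommand{\fk}{^{[-k]}}
\newcommand{\FS}{F^{\mathcal S}}
\newcommand{\FT}{F^{\mathcal T}}

\title{A Short Proof of the Root-$n$ Expansion for\\ Augmented Transfer Regression Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Augmented transfer regression learning (ATReL) estimates a regression coefficient under covariate shift from two partially linear nuisance models. The main theorem of Liu, Zhang, Liao and Cai gives a root-$n$ expansion of this estimator when one of the models may be wrong. We prove the expansion by linearizing the estimating function once, at the true coefficient, and then solving the equation by convexity. The proof uses no Z-estimation theorem, preliminary rate or inverse of a random matrix, and it needs fewer moments of the regressors. The original argument relies on some conditions that the printed theorem omits. We state them and show by examples that the theorem is false if any one is deleted. We also give conditions under which the kernel version of ATReL may reuse the target sample, a dependence that the original argument does not treat.
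\end{abstract}

\section{Introduction}

\subsection{Background}

Under covariate shift, labels come from one population and a regression is wanted for another. One can reweight the labeled sample or impute the missing responses. A doubly robust estimator does both, and is consistent if either working model is right. Inference is harder when the models have nonparametric parts, because the slow error of the correct model then enters at first order through the wrong one. The ATReL method of \citet{liu} cancels this error by calibrating the nonparametric parts. This paper gives a short proof of their Theorem~1. All references to their statements and proofs are to the arXiv version of April 2022.

\subsection{Problem Statement}

We observe i.i.d.\ source pairs $(Y_i,X_i)$, $1\le i\le n$, and an independent i.i.d.\ target sample $X_i$, $n<i\le n+N$. Write $\E_1$ and $\E_0$ for expectation over a new source or target observation, with all fitted quantities held fixed. The law of $Y$ given $X$ is common to both populations and has mean $\mu(X)$. The target law of $X$ has density $w$ relative to the source law. Given a subvector $A\in\mathbb R^d$ of $X$ and an increasing link $g$ with derivative $\dot g$, define $\beta_0$ by
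\begin{equation}\label{beta}
\E_0[A\{Y-g(A\T\beta_0)\}]=0 .
\end{equation}
The parameter of interest is $c\T\beta_0$ for a fixed unit vector $c$. Put
\[
J=\E_0[\dot g(A\T\beta_0)AA\T],\qquad \kappa=c\T J^{-1}A .
\]

\subsection{Literature review and our contribution}

Calibration against misspecification was developed for sparse models by \citet{tan} and \citet{smucler}, and for regression under covariate shift by \citet{tian}. \citet{benkeser} and \citet{vdl} obtain doubly robust inference for linear functionals with general learners. \citet{zhao} prove an analogue of the ATReL expansion for missing covariates. These results concern other estimators. The theory of \citet{dml} does not apply directly either. The ATReL score need not be orthogonal to the parametric nuisances, and calibration makes it orthogonal to the nonparametric ones in only one direction.

The only proof of the theorem that we know is in Appendix~A of \citet{liu}. It decomposes the estimating equation twice. The first pass bounds three remainders and invokes a Z-estimation theorem for a preliminary rate. The second expands at a random intermediate coefficient, bounds the error of the inverse Jacobian there, and treats seven further terms.

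Two observations remove most of this work. First, the coefficient and the nuisance estimators occur in separate terms of the equation. Hence a single expansion at $\beta_0$ gives both the rate and the limit, and no random Jacobian ever multiplies a nuisance error. Second, calibration holds for all test functions, so it applies to the \emph{relative} error of the nonparametric factor of the weight. The score is exactly affine in that error, and the corresponding quadratic remainder never appears.

The ingredients are known. Conditioning on the training folds is the usual cross-fitting argument \citep{dml}. The affine structure of doubly robust scores is studied by \citet{lr}. Locating a root by convexity follows \citet{hp}. The estimator, the calibration conditions and the form of the expansion are due to \citet{liu}.

\subsection{Outline of the paper}

Section~\ref{sec:method} recalls the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. Appendix~\ref{app:proof} is the entire proof of the theorem. It does not use Appendix~\ref{app:kernel}, on reuse of the target sample, or Appendix~\ref{app:ex}, which contains the counterexamples.

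\section{Method}\label{sec:method}

\subsection{The cross-fitted estimating equation}

Split the source indices into $K$ equal folds $\mathcal I_1,\dots,\mathcal I_K$. Let $\Pn_{1k}$ denote the average over $\mathcal I_k$ and $\Pn_0$ the average over the target sample. Let $Z$ be a subvector of $X$, and let $\psi,\phi$ be fixed vectors of functions of $X$. Without using fold $k$, one fits
\[
\widehat\omega\fk=\exp\{\psi\T\widehat\alpha\fk+\widehat h\fk(Z)\},\qquad
\widehat m\fk=g\{\phi\T\widehat\gamma\fk+\widehat r\fk(Z)\}
\]
as approximations to $w$ and $\mu$. The ATReL estimator $\widehat\beta$ solves
\begin{equation}\label{ee}
\frac1K\sum_{k=1}^K\Big(\Pn_{1k}\big[\widehat\omega\fk A(Y-\widehat m\fk)\big]
+\Pn_0\big[A\{\widehat m\fk-g(A\T\beta)\}\big]\Big)=0 .
\end{equation}

\subsection{Calibration of the nuisance models}

Let $\bar\alpha,\bar\gamma,\bar h,\bar r$ be the nonrandom limits of the fitted components, and let $\bar\omega,\bar m$ be the resulting models. Set
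\[
\dot m=\dot g\{\phi\T\bar\gamma+\bar r(Z)\},\qquad
\FS=\bar\omega A(Y-\bar m),\qquad \FT=A\{\bar m-g(A\T\beta_0)\}.
\]
The calibration conditions ask that, for every bounded measurable $q$,
\begin{align}
\E_1[\bar\omega\kappa(Y-\bar m)q(Z)]&=0,\label{cal1}\\
\E_1[\bar\omega\kappa\dot m\,q(Z)]&=\E_0[\kappa\dot m\,q(Z)].\label{cal2}
\end{align}
When $\bar\omega=w$, \eqref{cal1} is equation (7) of \citet{liu}. When $\bar m=\mu$, \eqref{cal2} is their equation (8).

\section{Theoretical analysis}\label{sec:theory}

The populations, the dimensions and $K$ are fixed, while $n\to\infty$ and $n/N=O(1)$. Write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the supremum norm. Let $\delta_h=\widehat h\fk-\bar h$ and $\delta_r=\widehat r\fk-\bar r$. Each condition below is imposed for every $k$ and for $j=0,1$.

\begin{assumption}[Regularity]\label{a1}
The derivative $\dot g$ is Lipschitz, $A$ is bounded, and $J$ is positive definite. The moments $\E_jY^2$, $\E_1\bar\omega^4$, $\E_j\dot m^4$, $\E_j\|\phi\|^2$ and $\E_1\|\psi\|^2$ are finite.
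\end{assumption}

\begin{assumption}[One correct model]\label{a2}
Either (i) $\bar\omega=w$ and \eqref{cal1} holds, or (ii) $\bar m=\mu$ and \eqref{cal2} holds.
\end{assumption}

\begin{assumption}[Nuisance errors]\label{a3}
Both $\widehat\alpha\fk-\bar\alpha$ and $\widehat\gamma\fk-\bar\gamma$ are $O_p(n^{-1/2})$, and
\[
\E_1\delta_h^2+\E_j\delta_r^2=o_p(n^{-1/2}),\qquad \|\delta_h\|_\infty+\|\delta_r\|_\infty=o_p(1).
\]
\end{assumption}

These follow from Assumptions 1--3 of \citet{liu}, whose Remark~5 counts calibration as part of the second. We have dropped the smooth density of $A$ and the compact parameter space. We have also lowered the eighth moment of $\psi$ and the fourth moment of $\phi$ to second moments. The next assumption records what their proof uses beyond its stated hypotheses.

\begin{assumption}[Conditions implicit in the original proof]\label{a4}
\leavevmode
\begin{itemize}
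\item[(i)] $\E_1\|\FS\|^2+\E_0\|\FT\|^2<\infty$.
\item[(ii)] $\E_1[\bar\omega(\dot m|\delta_h\delta_r|+\delta_r^2)]=o_p(n^{-1/2})$.
\item[(iii)] The function $\widehat r\fk$ is independent of the target sample or, more generally,
\begin{equation}\label{target}
\Pn_0\delta_r^2=o_p(n^{-1/2}),\qquad (\Pn_0-\E_0)[A\dot m\delta_r]=o_p(n^{-1/2}).
\end{equation}
\end{itemize}
\end{assumption}

\begin{remark}
\citet{liu} use (i) when they apply the central limit theorem to their leading term. After their display (A1) they take $\E_1[\bar\omega^2\delta_h^2]$ and $\E_1[\dot m^2\delta_r^2]$ to be $o_p(n^{-1/2})$, which implies the first half of (ii). The second half bounds the Taylor remainder discarded in their term $\Delta_{21}$. They also treat the fitted functions as independent of the target data, which gives (iii). Appendix~\ref{app:ex} shows that their conclusion can fail, under their printed assumptions, if any one of (i)--(iii) is deleted.
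\end{remark}

Parts (i) and (ii) follow from Assumptions \ref{a1} and \ref{a3} when $\psi,\phi,\bar h,\bar r$ are bounded, since $\bar\omega,\bar m,\dot m$ are then bounded. \citet{liu} assume this boundedness for their kernel construction. In that construction, however, $\widehat r\fk$ does depend on the target sample, through preliminary weights. The following proposition covers this case.

\begin{proposition}\label{prop}
Under Assumptions \ref{a1} and \ref{a3}, and Assumption~\ref{ak} in Appendix~\ref{app:kernel}, the kernel estimator $\widehat r\fk$ satisfies \eqref{target}.
\end{proposition}

For the main result, let $\widehat\alpha$ and $\widehat\gamma$ be the averages of $\widehat\alpha\fk$ and $\widehat\gamma\fk$ over $k$, and define
\begin{gather*}
T_n=c\T J^{-1}\Big(\frac1{\sqrt n}\sum_{i=1}^n\FS_i+\frac{\sqrt n}{N}\sum_{i=n+1}^{n+N}\FT_i\Big),\\
\zeta_\alpha=\E_1[\bar\omega\kappa(Y-\bar m)\psi],\qquad
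\zeta_\gamma=\E_0[\kappa\dot m\phi]-\E_1[\bar\omega\kappa\dot m\phi].
\end{gather*}

\begin{theorem}\label{thm}
Let Assumptions \ref{a1}--\ref{a4} hold. Then \eqref{ee} has a solution with probability tending to one. Any choice of solution satisfies $\|\widehat\beta-\beta_0\|=o_p(n^{-1/4})$ and
\begin{equation}\label{main}
\sqrt n\,c\T(\widehat\beta-\beta_0)=T_n+\sqrt n\,\zeta_\alpha\T(\widehat\alpha-\bar\alpha)+\sqrt n\,\zeta_\gamma\T(\widehat\gamma-\bar\gamma)+o_p(1).
\end{equation}
If $\sqrt n(\widehat\alpha-\bar\alpha)$ and $\sqrt n(\widehat\gamma-\bar\gamma)$ are asymptotically centered normal jointly with $T_n$, then the left side of \eqref{main} has a centered normal limit with finite variance.
\end{theorem}

\begin{remark}
Formula \eqref{main} corrects two slips in the printed expansion, which omits the factor $c\T J^{-1}$ in $T_n$ and has the opposite sign for $\zeta_\gamma$. The word ``jointly'' is also needed; see Example~4 in Appendix~\ref{app:ex}. Joint normality follows from the central limit theorem whenever $n/N$ converges and $\widehat\alpha,\widehat\gamma$ are asymptotically linear with centered square-integrable influence functions. \citet{zhao} assume such linearity, and an analogue of Assumption~\ref{a4}(i), in their setting.
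\end{remark}

\section{Discussion}\label{sec:disc}

\paragraph{Contribution and limitation.}
Theorem~\ref{thm} recovers the consistency, expansion and normal limit of \citet{liu}. It allows either model to be wrong, unbounded weights, and $N\gg n$. It departs from a literal reading of their statement because that reading is false. As in their theorem, the nuisance rates are hypotheses, and we do not revisit their separate verification of those rates. Proposition~\ref{prop} assumes a nondegenerate local equation and does not address the sign-splitting variant in their Remark~4.

\paragraph{Why one direction of calibration suffices.}
The proof shows that the nonparametric errors shift $\widehat\beta$ by a vector of size $o_p(n^{-1/4})$. Calibration makes this vector exactly orthogonal to $c$. It can then affect $c\T\widehat\beta$ only at second order, and its squared length is $o_p(n^{-1/2})$.

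\begin{thebibliography}{99}

\bibitem[Benkeser et al.(2017)]{benkeser}
Benkeser, D., Carone, M., van der Laan, M.~J., and Gilbert, P.~B. (2017). Doubly robust nonparametric inference on the average treatment effect. \emph{Biometrika}, 104:863--880.

\bibitem[Chernozhukov et al.(2018)]{dml}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21:C1--C68.

\bibitem[Chernozhukov et al.(2022)]{lr}
Chernozhukov, V., Escanciano, J.~C., Ichimura, H., Newey, W.~K., and Robins, J.~M. (2022). Locally robust semiparametric estimation. \emph{Econometrica}, 90:1501--1535.

\bibitem[Hjort and Pollard(1993)]{hp}
Hjort, N.~L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

\bibitem[Liu et al.(2023)]{liu}
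Liu, M., Zhang, Y., Liao, K.~P., and Cai, T. (2023). Augmented transfer regression learning with semi-non-parametric nuisance models. \emph{Journal of Machine Learning Research}, 24(293):1--50; arXiv:2010.02521.

\bibitem[Smucler et al.(2019)]{smucler}
Smucler, E., Rotnitzky, A., and Robins, J.~M. (2019). A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts. arXiv:1904.03737.

\bibitem[Tan(2020)]{tan}
Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. \emph{The Annals of Statistics}, 48:811--837.

\bibitem[Tian et al.(2024)]{tian}
Tian, Y., Wu, P., and Tan, Z. (2024). Semi-supervised regression analysis with model misspecification and high-dimensional data. arXiv:2406.13906.

\bibitem[van der Laan et al.(2024)]{vdl}
van der Laan, L., Luedtke, A., and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

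\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Zhao and Wang(2026)]{zhao}
Zhao, H. and Wang, T. (2026). Augmented transfer regression learning for completely missing covariates. arXiv:2605.04469.

\end{thebibliography}

\appendix
\setcounter{equation}{0}
\setcounter{assumption}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\theassumption}{A\arabic{assumption}}

\section*{Appendix}

\section{Proof of Theorem \ref{thm}}\label{app:proof}

Let $U_k$ be the $k$th summand of \eqref{ee} at $\beta=\beta_0$, and let $U=K^{-1}\sum_kU_k$. Then \eqref{ee} reads
\[
H(\beta-\beta_0)=U,\qquad\text{where}\quad
H(t)=\Pn_0\big[A\{g(A\T\beta_0+A\T t)-g(A\T\beta_0)\}\big].
\]
We expand $U_k$ and then invert $H$. In Steps 1 and 2 we fix $k$, omit the superscript $[-k]$, and write $\Pn_1=\Pn_{1k}$. Constants implied by $O(\cdot)$ and $\lesssim$ are nonrandom.

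If a random function $q$ is independent of the observations averaged by $\Pn_j$, the conditional Markov and Chebyshev inequalities give
\begin{equation}\label{mc}
\Pn_j\|q\|=O_p(\E_j\|q\|),\qquad
(\Pn_j-\E_j)q=O_p\big\{(\E_j\|q\|^2/n)^{1/2}\big\}.
\end{equation}
Taking $q=\delta_r^2$ and $q=A\dot m\delta_r$ shows that independence in Assumption~\ref{a4}(iii) implies \eqref{target}.

\paragraph{Step 1: linearize the score.}
Put $f=e^{\delta_h}-1$, $s=\psi\T(\widehat\alpha-\bar\alpha)$, $v=\phi\T(\widehat\gamma-\bar\gamma)$, and
\[
\tau=\|f\|_\infty+\|\delta_r\|_\infty+\max_{i\in\mathcal I_k}(|s_i|+|v_i|).
\]
The maximum of $n$ i.i.d.\ nonnegative square-integrable variables is $o_p(n^{1/2})$, so $\tau=o_p(1)$. We may therefore assume $\tau\le1/2$, in which case $|f|\le2|\delta_h|$. Taylor's formula gives
\begin{equation}\label{taylor}
\widehat\omega/\bar\omega=(1+f)e^s=1+f+s+O(\tau|s|),\qquad
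\widehat m-\bar m=\dot m(\delta_r+v)+O(\delta_r^2+v^2).
\end{equation}
The first relation holds on the fold. The second holds everywhere, because $\dot g$ is Lipschitz. Substituting both, we get on the fold
\[
\widehat\omega A(Y-\widehat m)=\FS(1+f+s)-\bar\omega A\dot m(\delta_r+v)+R,
\]
where, with $G=\|\FS\|+\bar\omega(1+\dot m)$,
\begin{align*}
\|R\|&\lesssim\tau|s|\,\|\FS\|+\bar\omega\dot m(|f|+|s|)(|\delta_r|+|v|)+\bar\omega(\delta_r^2+v^2)\\
&\lesssim\tau G(|s|+|v|)+\bar\omega(\dot m|\delta_h\delta_r|+\delta_r^2).
\end{align*}
Since $G,\psi,\phi$ are square integrable, $\Pn_1[G(|s|+|v|)]=O_p(n^{-1/2})$. Together with \eqref{mc} and Assumption~\ref{a4}(ii), this gives $\Pn_1\|R\|=o_p(n^{-1/2})$. On the target sample, the remainder in \eqref{taylor} contributes $O\{\Pn_0(\delta_r^2+v^2)\}$. This is $o_p(n^{-1/2})$ by \eqref{target} and $\Pn_0v^2=O_p(n^{-1})$. Hence
\begin{equation}\label{lin}
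\begin{split}
U_k={}&\Pn_1\FS+\Pn_0\FT+\Pn_1\big[\FS(f+s)-\bar\omega A\dot m(\delta_r+v)\big]\\
&+\Pn_0\big[A\dot m(\delta_r+v)\big]+o_p(n^{-1/2}).
\end{split}
\end{equation}

\paragraph{Step 2: identify the bias.}
The last two averages in \eqref{lin} equal their expectations up to $o_p(n^{-1/2})$. For the terms in $s$ and $v$, factor out $\widehat\alpha-\bar\alpha$ or $\widehat\gamma-\bar\gamma$ and use the law of large numbers. Each source term in $f$ or $\delta_r$ is a fixed square-integrable function times a uniformly $o_p(1)$ function independent of the fold, so \eqref{mc} applies. The target term in $\delta_r$ is covered by \eqref{target}. Thus
\begin{equation}\label{split}
U_k=L_k+B_k+o_p(n^{-1/2}),
\end{equation}
where
\begin{align*}
L_k&=\Pn_1\FS+\Pn_0\FT+\E_1[\FS s]+\E_0[A\dot m v]-\E_1[\bar\omega A\dot m v],\\
B_k&=\E_1[\FS f]+\E_0[A\dot m\delta_r]-\E_1[\bar\omega A\dot m\delta_r].
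\end{align*}

If $\bar\omega=w$, then \eqref{cal2} holds by change of measure. If $\bar m=\mu$, then \eqref{cal1} holds by conditioning on $X$. So Assumption~\ref{a2} gives both identities. Applying them with $q=f$ and $q=\delta_r$ respectively yields
\begin{equation}\label{zero}
c\T J^{-1}B_k=0 .
\end{equation}
In either case we also have $\E_1\FS=\E_0[A(Y-\bar m)]$, so $\E_1\FS+\E_0\FT=0$ by \eqref{beta}. Therefore $L_k=O_p(n^{-1/2})$, by \eqref{mc} and Assumption~\ref{a3}. The Cauchy--Schwarz inequality and Assumption~\ref{a3} give $B_k=o_p(n^{-1/4})$. It follows that $U=o_p(n^{-1/4})$.

\paragraph{Step 3: solve the equation.}
Let $\epsilon_n=\|\Pn_0[\dot g(A\T\beta_0)AA\T]-J\|=O_p(n^{-1/2})$. Since $A$ is bounded and $\dot g$ is Lipschitz, there is a constant $M>0$ such that
\begin{equation}\label{H}
\|H(t)-Jt\|\le\epsilon_n\|t\|+M\|t\|^2\qquad\text{for all }t.
\end{equation}
Let $\lambda>0$ be the least eigenvalue of $J$, and put $\rho=\lambda/(4M)$. With probability tending to one, $\epsilon_n\le\lambda/4$ and $\|U\|<\lambda\rho/2$. Then $t\T H(t)\ge\lambda\|t\|^2/2$ for $\|t\|\le\rho$, and so $t\T\{H(t)-U\}>0$ for $\|t\|=\rho$.

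As $g$ is increasing, $H-U$ is the gradient of a convex function. Its outward derivative is positive on the sphere $\|t\|=\rho$, and by convexity also beyond it. Its minimum over the ball is therefore attained at an interior point, which solves $H(t)=U$, and every solution $\widehat t=\widehat\beta-\beta_0$ lies in the ball. From $\lambda\|\widehat t\|^2/2\le U\T\widehat t$ we get $\|\widehat t\|\le2\|U\|/\lambda=o_p(n^{-1/4})$. Now \eqref{H} gives $\widehat t=J^{-1}U+o_p(n^{-1/2})$. By \eqref{split} and \eqref{zero},
\[
\sqrt n\,c\T(\widehat\beta-\beta_0)=\frac{\sqrt n}{K}\sum_{k=1}^Kc\T J^{-1}L_k+o_p(1),
\]
which is \eqref{main}. The normal limit follows by Slutsky's theorem. \qed

\section{Additional assumption and proof of Proposition \ref{prop}}\label{app:kernel}

Fix $k$, and let $i$ range over the source indices outside $\mathcal I_k$. For a kernel $\mathcal K$, a nonrandom bandwidth $b_n$ and weights $W=(W_i)$, put
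\[
\Gamma(z,r;W)=\frac1{n-n/K}\sum_i\mathcal K\Big(\frac{Z_i-z}{b_n}\Big)W_i\{Y_i-g(\phi_i\T\widehat\gamma\fk+r)\}.
\]
Equation (11) of \citet{liu} defines $\widehat r\fk(z)$ as a root of $\Gamma(z,\cdot\,;\widehat W)$, with
\[
\widehat W_i=(A_i\T\widehat\ell\,)\exp(\Psi_i\T\widetilde\theta).
\]
Here $\widehat\ell$ estimates $J^{-1}c$, and the exponential is a preliminary weight built on a prespecified basis $\Psi$ of dimension $D_n$. Their $\widehat\gamma\fk$ uses source data only. The target sample thus enters only through $(\widehat\ell,\widetilde\theta)$.

\begin{assumption}\label{ak}
(i) The functions $\mathcal K,\phi,\bar r$ are bounded, and $D_n\log n=o(\sqrt n)$. (ii) For some fixed $\eta>0$, with probability tending to one, $\|\widehat\ell\|\le n$, $\max_i|\Psi_i\T\widetilde\theta|\le\log n$, and
\[
|\partial_r\Gamma(z,r;\widehat W)|\ge1/n\quad\text{for all $z$ and $r$ with }|r-\bar r(z)|\le\eta .
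\]
\end{assumption}

Part (i) follows from their Assumptions A1--A3. Part (ii) is a sample nondegeneracy condition. For comparison, their Assumption A1 makes the limiting weights bounded and the population slope of order $b_n^{\dim Z}$, which is much larger than $1/n$.

\begin{proof}[Proof of Proposition \ref{prop}]
We first cover the possible values of $\widehat r\fk$. Consider all pairs $(\ell,\theta)$ that meet the bounds in (ii) and whose weights $W$ admit, for every $z$, a root $r_W(z)$ within $\eta$ of $\bar r(z)$. This root is unique by the slope bound. The class $\mathcal R$ of these functions $r_W$ is determined by the source sample. By Assumption~\ref{a3}, it contains $\widehat r\fk$ with probability tending to one.

For two members of $\mathcal R$, the mean value theorem and linearity in $W$ give
\[
n^{-1}|r_W(z)-r_{W'}(z)|\le|\Gamma(z,r_{W'}(z);W-W')|\le C_n\|W-W'\|_\infty ,
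\]
where $C_n=O_p(1)$ depends only on the source sample. Write $u=(\Psi_i\T\theta)_i$. On the event $C_n\le n$,
\[
\|r_W-r_{W'}\|_\infty\lesssim n^4(\|\ell-\ell'\|+\|u-u'\|_\infty).
\]
The pairs $(\ell,u)$ lie in a ball of radius $2n$ in a normed space of dimension at most $d+D_n$. By comparison of volumes, $(1+4n^7)^{d+D_n}$ balls of radius $n^{-6}$ cover it. For large $n$, the class $\mathcal R$ is therefore a union of at most $e^{\sqrt n}$ cells of uniform diameter at most $1/n$.

Choose nonrandom $\eta_n\to0$ so that $\|\delta_r\|_\infty\le\eta_n$ and $\E_0\delta_r^2\le\eta_n^2n^{-1/2}$ with probability tending to one. Condition on the source sample. From each cell select, if possible, one $r$ for which $r-\bar r$ meets these two bounds, and collect the differences in a set $\mathcal D$. With probability tending to one, $\delta_r$ is uniformly within $1/n$ of a member of $\mathcal D$.

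For a finite class $\mathcal Q$ of bounded functions and $a=\log(1+|\mathcal Q|)$, Bernstein's maximal inequality \citep[Lemma 19.33]{vdv} states that
\[
\E\max_{q\in\mathcal Q}|(\Pn_0-\E_0)q|\lesssim
\frac aN\max_{q\in\mathcal Q}\|q\|_\infty+\Big(\frac aN\max_{q\in\mathcal Q}\E_0q^2\Big)^{1/2}.
\]
Apply it to $\delta^2$ and the coordinates of $A\dot m\delta$, for $\delta\in\mathcal D$. Here $A\dot m$ is bounded and $a=O(\sqrt n)$, so the right side is $O(\eta_nn^{-1/2})$. Passing from $\mathcal D$ to $\delta_r$ costs $O(1/n)$. Since $\E_0\delta_r^2=o_p(n^{-1/2})$, this proves \eqref{target}.
\end{proof}

\section{Examples showing that the implicit conditions are needed}\label{app:ex}

Take $g(x)=x$, $d=c=1$, $N=n$ and $K=2$. Let $X=(A,Z,V)$ have independent coordinates, with $A$ having the same smooth density on $[1,2]$ in both populations. In the source, $Z$ is uniform on $(0,1)$ and $V\sim\mathcal N(0,1)$. Let $\psi=1$ and $\phi=(1,V)\T$. Set $\bar\alpha,\bar\gamma,\bar r$ to zero, and let $e^{\bar h}$ be the target density of $Z$.

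Unless stated otherwise, the populations coincide, $Y\mid X\sim\mathcal N(0,1)$, and each nuisance estimator equals its limit. In all the examples $\bar m=\mu=0$, $\beta_0=0$, both calibration conditions hold, and $\widehat\beta=U/\Pn_0A^2$. Each example satisfies Assumptions 1--3 of \citet{liu}, and every part of Assumption~\ref{a4} not named in its heading. The parametric estimators in Examples 1--3 have degenerate normal limits. This is inessential, since adding independent $\mathcal N(0,I/n)$ noise to them changes $U$ by only $O_p(n^{-1/2})$.

\paragraph{Example 1: without Assumption \ref{a4}(i).}
Give $Z$ the target density $w(z)=\frac45z^{-1/5}$, and let $Y\mid X\sim\mathcal N(0,Z^{-2/3})$. Then $\E_1w^4$, $\E_1Y^2$ and $\E_0Y^2$ are finite. Given the covariates, $\sqrt nU$ is centered normal with variance $\frac{16}{25}n^{-1}\sum_{i\le n}A_i^2Z_i^{-16/15}$. This tends to infinity almost surely, so $\sqrt n\widehat\beta$ is not tight.

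\paragraph{Example 2: without Assumption \ref{a4}(ii).}
Use the same $w$ with standard normal $Y$, and set
\[
e^{\delta_h(z)}-1=n^{-0.01}\,1\{z<n^{-1/2}\},\qquad
\delta_r(z)=n^{-0.06}\,1\{z<n^{-1/2}\}.
\]
The interval $(0,n^{-1/2})$ has source probability $n^{-0.5}$ and target probability $n^{-0.4}$. Hence $\E_1\delta_h^2$ and $\E_j\delta_r^2$ are at most $n^{-0.52}$. But $U$ has mean $-n^{-0.47}\E_0A$ and variance $O(1/n)$. So $\sqrt n\widehat\beta\to-\infty$ in probability, although both models are correct.

\paragraph{Example 3: without Assumption \ref{a4}(iii).}
Let $\widehat r\fk$ equal $n^{-1/4}$ at the observed target values of $Z$, and zero elsewhere. Its population mean squared errors vanish. Almost surely $U=n^{-1}\sum_{i\le n}A_iY_i+n^{-1/4}\Pn_0A$, so $\sqrt n\widehat\beta\to\infty$ in probability.

\paragraph{Example 4: without joint normality.}
Let $V\sim\mathcal N(1,1)$ in the target. Put $\sigma=\operatorname{sign}(Z_{n+1}-1/2)$ and $S_k=n^{-1/2}\sum_{i\in\mathcal I_k}A_iY_i$, and take
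\[
\sqrt n\,\widehat\gamma\fk=\big(0,\;2\sigma S_{3-k}/\E_0A\big)\T .
\]
These vectors are asymptotically centered normal. Direct substitution gives
\[
\sqrt nU=(1+\sigma)(S_1+S_2)+o_p(1).
\]
The limit law of $\sqrt n\widehat\beta$ has an atom of mass $1/2$ at zero, so it is not normal. The same calculation confirms the sign of $\zeta_\gamma$ in \eqref{main}: the opposite sign would give $1-\sigma$ in place of $1+\sigma$.

\end{document}
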